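# A Doubly Exponential Trade-off Between Delay and Capacity for Virtual Machines with Unknown, Bounded Lifetimes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distributed cloud must place each virtual machine near its user without knowing when it will leave. Suppose that the active demand can always be served offline within the users' distance bounds. An online allocator that never migrates may still need $\Theta(\sqrt n)$ times the capacity of $n$ equal data centers. We study how much is saved if it may exceed each distance bound by a factor $s$. We assume one resource, an arbitrary metric, requests that fit in every data center, and lifetimes of one to $L$ slots, where $L$ is known and $\log L=n^{o(1)}$. For $s=2k+1$ we give a deterministic algorithm that overprovisions by at most $n^{2^{-k/2-1}+o(1)}$ with equal capacities, and by at most $n^{2^{-k/2}+o(1)}$ with arbitrary capacities. For fixed $k$, $s<2k+3$ and $L\ge n$, every randomized algorithm needs $\Omega(n^{2^{-k-2}})$ on some network with equal capacities. In that setting the optimal factor is therefore $n^{2^{-\Theta(s)}}$, and the square-root barrier breaks exactly at $s=3$. Rules that ignore the state of the cloud need $n^{\Omega(1/s)}$.**

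## I. Introduction

A Cloud Service Provider (CSP) that runs many small data centers can offer low delay, but it can no longer pool its capacity. A request for a virtual machine (VM) comes with an endpoint and a distance bound, and only the data centers within that bound can serve it. The CSP has to choose among them before it sees later requests.

Hao, Kodialam, Lakshman and Mukherjee [14] formulated online VM allocation in such a cloud. Their revenue guarantee permits a logarithmic violation of capacity, and their algorithm prices the time slots that each request declares in advance. A user who pays as it goes makes no such declaration, and this changes the problem. Even when an offline scheduler can serve every request, an online allocator that does not know the departure times may have to exceed the capacity of $n$ equal data centers by a factor $\Theta(\sqrt n)$. This bound has been known to be tight since the 1990s [5], [6].

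The bound treats the eligible data centers as an arbitrary set. In a distributed cloud they form a ball in a metric, so the CSP can also give up some delay. Suppose it may *stretch* each distance bound by a factor $s$. Standard network clustering [4] reduces the overprovisioning to $n^{O(1/s)}$, for fixed $s$ and a common distance bound. We show that the exponent in fact falls exponentially in $s$.

All our upper bounds assume that the demand is servable offline and that each request fits in every data center. The statements below are for one resource and for lifetimes of at most $L$ slots, where $L$ is known and $\log L=n^{o(1)}$.

**Capacity falls doubly exponentially with stretch:** Let $a_0=2$, $a_1=4$ and $a_k=2a_{k-2}+1$, so that $a_k\ge 2^{k/2+1}$. With stretch $2k+1$, our algorithm has utilization at most $n^{1/a_k+o(1)}$ for equal capacities and $n^{2/a_k+o(1)}$ for arbitrary capacities.

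**The rate is optimal up to a constant factor in the stretch:** For equal capacities and $L\ge n$, the best exponent of $n$ in the worst network lies in the following ranges.

| Stretch | $[1,3)$ | $[3,5)$ | $[5,7)$ | $[7,9)$ | $[2k+1,2k+3)$ |
|---|---|---|---|---|---|
| Upper bound | $1/2$ | $1/4$ | $1/5$ | $1/9$ | $1/a_k$ |
| Lower bound | $1/2$ | $1/6$ | $1/14$ | $1/30$ | $1/(2^{k+2}-2)$ |

Thus stretch $\Theta(\log(1/\varepsilon))$ is necessary and sufficient for utilization $n^{\varepsilon}$. A rule that ignores the state of the cloud needs stretch $\Omega(1/\varepsilon)$.

**No structure is required of the network:** The metric is arbitrary, and each request may have its own distance bound. The guarantee does not depend on the range of the distances. The algorithm is deterministic and never splits or moves a request.

We define the problem in Section II, give the algorithm in Section III and analyze it in Section IV. Section V treats several resources and inter-VM distances. Section VI proves the lower bounds.

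## II. Problem Definition

The cloud has a set $V$ of $n\ge2$ locations. Location $i$ has capacity $c(i)$, and $c(U)=\sum_{i\in U}c(i)$. We scale so that the smallest capacity is one, and let $W$ be an upper bound on $c(V)$. For equal capacities we take $W=n$. A metric $d$ is defined on the locations and the users' endpoints.

Request $\ell$ has an endpoint $u(\ell)$, a distance bound $r(\ell)$ and a size $0<g(\ell)\le1$. Its eligible set is
$$S(\ell)=\{i\in V: d(u(\ell),i)\le r(\ell)\}.$$
This is the simple location restriction of [14].

Time is slotted. Requests arrive one at a time during slots and depart at the ends of slots. A request is active in at most $L$ consecutive slots, starting with the slot of its arrival. The allocator knows $L$, but it learns of a departure only when it happens.

### A. Complete Information Scheduler

A request sequence is *servable* if, at every moment, the active requests can be assigned to their eligible sets within the capacities. This assignment may be fractional and may change over time. We use only the following consequence: at every moment,
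$$\sum_{\ell\text{ active}:\ S(\ell)\subseteq U} g(\ell)\ \le\ c(U)\qquad\forall\, U\subseteq V. \tag{1}$$
In particular, no eligible set is empty.

### B. Performance Guarantee

The *utilization* of a location is the total size of its active requests divided by its capacity.

*Definition 2.1:* An online algorithm is $(s,C)$-competitive if, on every servable sequence, it places each request $\ell$ on arrival at one location within distance $s\,r(\ell)$ of $u(\ell)$, never moves it, and keeps every utilization at most $C$. For a randomized algorithm, $C$ bounds the expected maximum utilization on each fixed sequence.

Such an algorithm collects all the available revenue, so $C$ plays the role of the capacity violation in [14].

## III. Online VM Allocation Algorithm

The allocator marks heavily loaded locations as hot. It lets a request use a hot location only if the request's entire eligible set lies in a small set chosen beforehand. By (1), such requests have little total size. The difficulty is to choose these small sets so that every request still has somewhere to go. We isolate this choice as a game.

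Let $V$ be a finite set with weights $c(i)\ge1$ and $c(V)\le W$, where $W\ge 1$. Let $w$ be a symmetric function on pairs of distinct elements, with values in $[0,\infty]$. It need not be a metric. For finite $r\ge0$, a nonempty set is *$r$-tight* if $w\le r$ on all its pairs. An *$r$-walk* is a walk whose steps all have $w\le r$, and it may have zero steps.

The game has at most $D$ rounds and known budgets $m_1\ge m_2\ge\cdots>0$. In round $t$ an adversary *blocks* a set $F_t$ with $c(F_t)\le m_t$. A location is *free* until it is blocked. The player answers with a set $G_t=G_t(F_1,\dots,F_t)$.

*Definition 3.1:* The player's strategy is a *$k$-step guard with factor $K$* if every play has these properties.

- **(G1)** $c(G_t)\le Km_t$, and $G_t=\emptyset$ whenever $F_1=\cdots=F_t=\emptyset$.
- **(G2)** For every $r$ and every $r$-tight set $S$, either $S\subseteq G_t$ for some $t$, or an $r$-walk of at most $k$ steps leads from a member of $S$ to a location that is never blocked.

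Section IV-A constructs a $k$-step guard with factor
$$K=72D^3W^{1/a_k}.$$
The allocator uses it with $w=d$. The integer $D\ge1$ is a parameter.

We divide time into *frames* of $L$ slots and run a fresh copy of the allocator on the arrivals of each frame. Within a frame, consecutive arrivals form *batches*. A batch closes as soon as its total size reaches one, so its size is below two. All arrivals of a slot are active together and hence have total size at most $W$. A frame therefore has at most $2^H$ batches, where
$$H=\lceil\log_2(LW+1)\rceil .$$

Arrange the batches from left to right as the leaves of a binary tree of height $H$. A request *arrives in* node $I$ if its batch lies in the subtree of $I$. Node $I$ *opens* just before the first such request is placed, and ancestors open first. Set
$$\gamma=(2W)^{1/D},\qquad M=(H+2)^D,\qquad m_t=\frac{W}{\gamma^tMK},\qquad \Gamma=\gamma MKH .$$
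The algorithm is shown in Figure 1. The sets $T_t(I)$ are the hot sets.

> **Guarded VM Allocator** (one frame)
>
> Put $U_0(I)=V$ for every node $I$. Let $R_t(I)$ be the set of requests $\ell$ that arrive in $I$ and have $S(\ell)\subseteq U_t(I)$.
>
> When node $I$ opens:
>
> 1. For $t=1,\dots,D$, define $T_t(I)$. At the root it is empty. A left child copies its parent's set. A right child with sibling $I'$ takes its parent's set and adds every location whose utilization by the still active requests of $R_{t-1}(I')$ exceeds $\Gamma$.
> 2. For $t=1,\dots,D$, let $U_t(I)$ be the union of the sets
> $$G_e\big(T_1(J_1),\dots,T_e(J_e)\big)$$
> over all $e$ with $t\le e\le D$ and all nodes $J_1,\dots,J_e$ of nondecreasing depth on the path from the root to $I$.
>
> When request $\ell$ arrives:
>
> 3. Place it at any location $x$ with $d(u(\ell),x)\le(2k+1)r(\ell)$ such that, for all $t\ge1$ and all nodes $I$ in which $\ell$ arrives,
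> $$x\in T_t(I)\ \Longrightarrow\ S(\ell)\subseteq U_t(I).$$

Fig. 1. Description of Guarded VM Allocator

Both $T_t(I)$ and $U_t(I)$ grow as $I$ moves down the tree. Also $U_{t+1}(I)\subseteq U_t(I)$.

## IV. Approximation Guarantee

We first construct the guard. We then show that Step 3 always finds a location, and finally bound the utilization.

### A. Constructing the Guard

We use induction on $k$, for all games with at most $D$ rounds. Write
$$\theta=W^{1/a_k},\qquad \kappa=8D^3\theta .$$
The goal is factor $72D^3\theta$. The idea is to spend two steps giving locations reserves that are $\kappa$ times their own weight. The adversary must then block a reserve in order to disable a location, which divides its budgets by about $\theta$. A guard with factor about $\theta^2$ against these smaller budgets has factor about $\theta$ against the original ones.

The second part of (G1) can always be arranged by answering $\emptyset$ until the first nonempty $F_t$ and starting the game there. If nothing is ever blocked, (G2) holds with zero steps. We may also assume that the $F_t$ are disjoint, by removing previously blocked locations.

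**The case $k=0$.** Here $W=\theta^2$. If $m_1\ge\theta$, answer $G_1=V$ and then empty sets. Otherwise answer $G_t=F_1\cup\dots\cup F_t$ when $F_t\ne\emptyset$, and $\emptyset$ in the other rounds. A nonempty $F_t$ implies $m_t\ge1$, so $c(G_t)\le D\theta\le D\theta m_t$. A set that is entirely blocked lies in the last nonempty answer.

**A greedy subroutine.** The procedure *Fill* is given a set of customers with positive demands and a disjoint set of suppliers. Supplier $e$ has supply $c(e)$, and each customer–supplier pair has a key in $[0,\infty]$. Fill scans the pairs with finite keys in nondecreasing order, and on each pair it transfers as much as possible. The *radius* of a customer is the key at which its demand is met, or $\infty$ if it is never met. Three facts are immediate.

- **(F1)** A customer of finite radius receives its entire demand over pairs whose keys are at most its radius.
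- **(F2)** The exhausted suppliers have total weight at most the total demand.
- **(F3)** If the key of a pair is smaller than its customer's radius, then its supplier is exhausted.

**Reserves, for all $k\ge1$.** Each blocked location $j$ has a radius $\rho(j)$ and a *reserve* $\nu_j$, which is a nonnegative measure on $V$. In round $t$, let
$$P_t=\{j\text{ blocked before round }t:\ \nu_j(F_t)>\kappa c(j)/(2D)\},\qquad X_t=F_t\cup P_t .$$
Run Fill with customers $X_t$, demands $\kappa c(j)$, the currently free locations as suppliers, and keys $w$. For $j\in X_t$, let $\rho(j)$ be its new radius and $\nu_j$ the amounts it receives. Put $\nu_j=0$ if $\rho(j)=\infty$. All other radii and reserves are unchanged. Let $Y_t$ be the set of exhausted suppliers.

Each run of Fill starts with full supplies. The reserves created in one round sum to at most $c$ pointwise, so at all times
$$\sum_j\nu_j\le Dc. \tag{2}$$
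After round $t$, every blocked $j$ of finite radius satisfies
$$\nu_j(V)=\kappa c(j),\qquad \nu_j(F_{t'})\le\frac{\kappa c(j)}{2D}\quad\forall\, t'\le t. \tag{3}$$
Indeed, its reserve was created on free locations and has not been replaced since. From (2) and (F2),
$$c(P_t)\le\frac{2D^2m_t}{\kappa}\le\frac{m_t}{\theta},\qquad c(X_t)\le2m_t,\qquad c(Y_t)\le2\kappa m_t. \tag{4}$$

Fix an $r$-tight set $S$. A member $j$ *fails* in round $t$ if $j\in X_t$ and its new radius exceeds $r$. By (F3),
$$\text{if a member fails in round }t,\text{ then all members still free lie in }Y_t. \tag{5}$$

Suppose some member never fails. At the end it is either free or has radius at most $r$. In the second case, (3) leaves at least half of its reserve unblocked, and by (F1) that part is one step away. So (G2) holds. We may therefore assume that every member fails at some time.

Let $\tau$ be the first round with a failure, and put
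$$S_1=S\cap(X_\tau\cup Y_\tau),\qquad S_2=S\setminus S_1 .$$
By (5) and the choice of $\tau$, after round $\tau$
$$\text{every member of }S_2\text{ is blocked, lies outside }X_\tau,\text{ and has radius at most }r. \tag{6}$$

**The case $k=1$.** Here $W=\theta^4$. If $m_1\ge\theta^3$, answer $G_1=V$ and then empty sets. Otherwise let $G_t$ be the union of $X_t$, $Y_t$, and those sets among $F_1,\dots,F_t,P_1,\dots,P_t$ that have weight at most $\theta m_t$. By (4),
$$c(G_t)\le(2+2\kappa+2D\theta)m_t\le Km_t .$$

If $S_2=\emptyset$, then $S\subseteq G_\tau$. The same holds if $m_\tau\ge\theta^2$, because $G_\tau$ then contains every blocked location.

Otherwise, let $t>\tau$ be the last round in which a member of $S_2$ fails. A member of $S_2$ can fail in a round $t'$ only by lying in $P_{t'}$. Hence $S_2\subseteq P_1\cup\dots\cup P_t$ and $P_t\ne\emptyset$. By (4), $m_t\ge\theta$, so the threshold $\theta m_t$ is at least $\theta^2$.

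The sets $P_1,\dots,P_t$ each have weight at most $m_1/\theta<\theta^2$. The sets $F_\tau,\dots,F_t$ each have weight at most $m_\tau<\theta^2$. All of them lie in $G_t$. They cover $S_2$, $X_\tau$, and the members of $S\cap Y_\tau$ blocked by round $t$. The remaining members lie in $Y_t$ by (5). Thus $S\subseteq G_t$.

**The case $k\ge2$.** In each round $t$, after updating the reserves, run Fill a second time. The customers are $X_t\cup Y_t$, with demands $c(j)$. The suppliers are the blocked locations outside $X_t$. The key of $(j,e)$ is $\max\{w(j,e),\rho(e)\}$. Let $\mu_j(e)$ be the amount transferred and $Z_t$ the set of exhausted suppliers. By (4) and (F2),
$$c(X_t\cup Y_t\cup Z_t)\le4(1+\kappa)m_t\le36D^3\theta m_t. \tag{7}$$

Now record a radius $\rho_t(j)$ for every location $j$, and a measure $\lambda_{t,j}$ whenever this radius is finite.

- If $j\in X_t\cup Y_t$, then $\rho_t(j)$ is its radius in the second Fill, and $\lambda_{t,j}=\sum_e\mu_j(e)\nu_e/c(e)$.
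- If $j$ is blocked and outside $X_t$, then $\rho_t(j)=\rho(j)$ and $\lambda_{t,j}=\nu_j$.
- Otherwise $\rho_t(j)=\infty$.

These records never change. Let $V_t=\{j:\rho_t(j)<\infty\}$. For $j\in V_t$, the measure $\lambda_{t,j}$ satisfies (3) in place of $\nu_j$, by linearity. Every point of its support is reached from $j$ by a $\rho_t(j)$-walk of at most two steps.

Since $\sum_j\mu_j(e)\le c(e)$, (2) gives
$$\sum_{j\in V_t}\lambda_{t,j}\le2Dc,\qquad\text{and hence}\qquad c(V_t)\le\frac{2DW}{\kappa}\le\frac W\theta. \tag{8}$$

Start a new game on $V_t$ for the remaining rounds, with
$$w_t(i,j)=\max\{w(i,j),\rho_t(i),\rho_t(j)\}.$$
In round $t'>t$, the set blocked in this game is
$$F_{t,t'}=\{j\in V_t:\ \lambda_{t,j}(F_{t'})>\kappa c(j)/(2D)\}.$$
By (8), its weight is at most $4D^2m_{t'}/\kappa=m_{t'}/(2D\theta)$, which we take as the budget.

By induction this game has a $(k-2)$-step guard with factor
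$$72D^3(W/\theta)^{1/a_{k-2}}=72D^3\theta^2,$$
where we used $a_k-1=2a_{k-2}$. Its answer $G_{t,t'}$ therefore has weight at most $36D^2\theta m_{t'}$. In the original game we answer
$$G_{t'}=X_{t'}\cup Y_{t'}\cup Z_{t'}\cup\bigcup_{t<t'}G_{t,t'} .$$
Together with (7), this gives $c(G_{t'})\le72D^3\theta m_{t'}$.

It remains to check (G2). Suppose some $j\in S_1$ has $\rho_\tau(j)>r$. By (6), each $e\in S_2$ is a supplier in the second Fill of round $\tau$, and the pair $(j,e)$ has key at most $r$. By (F3), $S_2\subseteq Z_\tau$, and so $S\subseteq G_\tau$.

Otherwise $\rho_\tau\le r$ on all of $S$. Then $S\subseteq V_\tau$, and $S$ is $r$-tight for $w_\tau$. Apply (G2) to the game started in round $\tau$. If $S\subseteq G_{\tau,t}$ for some $t$, we are done. If not, an $r$-walk for $w_\tau$ of at most $k-2$ steps leads from $S$ to some $j$ that lies in no $F_{\tau,t}$. This is also an $r$-walk for $w$, and $\rho_\tau(j)\le r$.

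Now $\lambda_{\tau,j}(F_t)\le\kappa c(j)/(2D)$ in every round: by (3) for $t\le\tau$, and by the choice of $j$ for $t>\tau$. At least half of $\lambda_{\tau,j}$ is therefore never blocked, and at most two more steps reach an unblocked location. This completes the induction.

*Lemma 4.1:* For every $k\ge0$, every game with at most $D$ rounds, weights at least one and total weight at most $W$ has a $k$-step guard with factor $72D^3W^{1/a_k}$.

### B. Existence of a Placement

We first show, in the order in which nodes open, that for $1\le t\le D$
$$c(T_t(I))\le m_t,\qquad c(U_t(I))\le W/\gamma^t. \tag{9}$$
The second inequality also holds for $t=0$.

Consider a left sibling $I'$ used in Step 1. By (1), the active requests of $R_{t-1}(I')$ have total size at most $W/\gamma^{t-1}$. The locations they make hot thus have weight at most $W/(\gamma^{t-1}\Gamma)$. At most $H$ siblings contribute to $T_t(I)$, so
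$$c(T_t(I))\le\frac{HW}{\gamma^{t-1}\Gamma}=m_t .$$
All calls to the guard in Step 2 are therefore legal. There are at most $\sum_{e=1}^D(H+1)^e\le M$ of them, and each contribution to $U_t(I)$ has weight at most $Km_t$. Hence $c(U_t(I))\le MKm_t=W/\gamma^t$, which proves (9).

Now consider request $\ell$ and the path from the root to its batch. By (G1), $U_t$ is empty at the root for $t\ge1$. So there is a deepest node $J_t$ on the path with $S(\ell)\not\subseteq U_t(J_t)$. Since $U_{t+1}(J_t)\subseteq U_t(J_t)$, the depths of $J_1,\dots,J_D$ are nondecreasing.

Play the game with $F_t=T_t(J_t)$. By Step 2, $G_t\subseteq U_t(J_t)$, so no answer contains $S(\ell)$. The set $S(\ell)$ is $2r(\ell)$-tight. By (G2), there is a location $x$ outside all the $F_t$ with
$$d(u(\ell),x)\le r(\ell)+2k\,r(\ell).$$
If $x\in T_t(I)$ for a node $I$ on the path, then $I$ is strictly deeper than $J_t$, because hot sets grow down the tree. Hence $S(\ell)\subseteq U_t(I)$, and $x$ is a valid choice in Step 3.

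### C. Bounding the Utilization

Let $\Lambda(b,t)$ be the largest utilization ever caused at any location by the requests of $R_t(I)$, over all nodes $I$ of height $b$. By (9), $c(U_D(I))\le1/2$. So $U_D(I)$ is empty and $\Lambda(b,D)=0$. A batch has size below two, so $\Lambda(0,t)\le\Gamma$.

Let $t<D$, let $I$ have height $b\ge1$, and let $I'$ and $I''$ be its left and right children. Then $R_t(I)\subseteq R_t(I')\cup R_t(I'')$. Fix a location $i$. Until $I''$ opens, the utilization of $i$ by $R_t(I)$ is at most $\Lambda(b-1,t)$. When $I''$ opens, there are two cases.

- The utilization of $i$ by $R_t(I')$ is at most $\Gamma$. It can only fall afterwards, and $R_t(I'')$ adds at most $\Lambda(b-1,t)$.
- It exceeds $\Gamma$, but is at most $\Lambda(b-1,t)$. Then $i\in T_{t+1}(I'')$. By Step 3, every request of $I''$ placed at $i$ belongs to $R_{t+1}(I'')$. These requests add at most $\Lambda(b-1,t+1)$.

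Therefore
$$\Lambda(b,t)\le\Lambda(b-1,t)+\max\{\Gamma,\ \Lambda(b-1,t+1)\}.$$
Since $b^{e}+b^{e-1}\le(b+1)^e$ for $e\ge1$, induction on $b$ gives $\Lambda(b,t)\le\Gamma(b+1)^{D-t}$.

At the root, $R_0$ contains every request of the frame. At most two frames have active requests at any time. The utilization is thus at most $2\Gamma(H+1)^D$, which is at most
$$\Phi(W)=288\,D^3\,W^{1/a_k+1/D}\,(H+2)^{2D+1},\qquad H=\lceil\log_2(LW+1)\rceil. \tag{10}$$

### D. Unequal Capacities

We now replace $W$ by a function of $n$. Put request $\ell$ in class $z\in\mathbb Z$ if the largest capacity in $S(\ell)$ lies in $[2^z,2^{z+1})$. Serve class $z$ separately on
$$V^z=\{i:\ 2^z/n\le c(i)<2^{z+1}\},$$
using the eligible sets $S(\ell)\cap V^z$.

The locations of capacity below $2^z/n$ have total capacity at most $2^z$. By (1), the active class-$z$ requests whose new eligible sets lie in $U\subseteq V^z$ have total size at most $c(U)+2^z$. If there is any such request, then $c(U)\ge2^z$. So (1) holds for the class once its sizes are halved.

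The analysis above used only (1), the bounds on sizes and lifetimes, and the fact that each eligible set lies within $r(\ell)$ of $u(\ell)$. It therefore applies to each class. In $V^z$, the ratio of total to smallest capacity is at most $2n^2$. Each location belongs to at most $\log_2n+2$ of the sets $V^z$. Undoing the halving and adding over the classes gives our main result.

*Theorem 4.2:* Consider one resource, an arbitrary metric, requests no larger than the smallest capacity, and lifetimes of at most $L$ slots with $L$ known. For all integers $k\ge0$ and $D\ge1$ there is a deterministic $(2k+1,C)$-competitive algorithm with
$$C=\min\big\{\Phi(W),\ 2(\log_2n+2)\,\Phi(2n^2)\big\},$$
where $\Phi$ is given by (10).

We record some special cases.

- Take $D=\lceil\sqrt{\log W/\log(H+2)}\,\rceil$, with $W=n$ or $W=2n^2$. If $\log L=n^{o(1)}$, then $C\le n^{1/a_k+o(1)}$ for equal capacities and $C\le n^{2/a_k+o(1)}$ in general. The $o(1)$ term does not depend on $k$.
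- If $L$ is polynomial in $n$ and $k=\lceil\log_2\log_2n\rceil$, the same choice of $D$ gives $C=\exp(O(\sqrt{\log n\log\log n}))$ with stretch $O(\log\log n)$.
- Nested games start in strictly increasing rounds, so one play of the guard involves at most $2^D$ games. A request therefore takes $(2H+4)^D\,\mathrm{poly}(n,H,D)$ arithmetic operations. This is polynomial in $n$ in both cases above.

## V. Constraints on the Allocation

Theorem 4.2 extends to other constraints considered in [14]. Here $s=2k+1$, and $C$ is the bound for arbitrary capacities.

- *Several Resources:* Suppose there are $N$ classes of VMs, each with a fixed vector of resource demands. Each request is for one VM, which fits at every location. Give location $i$, for each class, a capacity equal to the (fractional) number of VMs of that class that it could hold alone. If the whole sequence is servable, each class satisfies (1). One allocator per class then uses at most $NC$ times the capacity of each resource.

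- *Inter-VM Distance Restriction:* Suppose a request has two groups of total size at most one, with endpoints $u_1,u_2$, bounds $r_1\le r_2$, and a bound $\delta$ on the distance between the groups. Assume that an offline placement meets all bounds and capacities. Then $d(u_1,u_2)\le r_1+\delta+r_2$. There are three cases.
  - If $\delta\le r_1$, submit both groups as one request with endpoint $u_1$ and bound $2r_1$.
  - If $r_1<\delta<r_2$, submit the first group unchanged, and the second with endpoint $u_1$ and bound $2\delta$.
  - Otherwise, submit the two groups separately and unchanged.

  The offline placement shows that the new sequence is servable. By the triangle inequality, each original bound is met within a factor $\max\{3s,2s+3\}$, and the utilization is at most $C$.

- *Overload:* If the input is not servable, admit a request exactly when it can be served together with the active admitted requests. This is a maximum flow test, and the theorem applies to the admitted sequence. A request is then refused only if no migration could make room for it within the original bounds and capacities. We claim no revenue guarantee in this case.

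## VI. Lower Bounds

Throughout this section $k\ge0$ is an integer and $1\le s<2k+3$.

### A. Arbitrary Online Algorithms

Let $h=k+2$, $n\ge h$ and $q=\lfloor(n/h)^{1/(2^h-2)}\rfloor$. For $t=1,\dots,h$, put $q_t=q^{2^{t-1}}$, and let $Q=q_1\cdots q_h$. Note that
$$q_t=q\cdot q_1\cdots q_{t-1}. \tag{11}$$

**The network.** The endpoints are the points of the grid $[q_1]\times\dots\times[q_h]$. For each axis-parallel line in direction $t$, create $q_t/q$ locations. Join each of them by a unit-length edge to every point of the line, and use the shortest path metric.

It is convenient to scale so that locations have capacity $q$ and requests have size one. The total capacity of a line then equals its number of points. We have created $hQ/q\le n$ locations. Put the remaining ones at distance greater than $s$ from every endpoint. All distance bounds are one.

Let $A(t,y)$ be the set of locations whose lines lie in the hyperplane $\{v:v_t=y\}$ and have a direction other than $t$. Each of these $h-1$ directions partitions the hyperplane, so
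$$c(A(t,y))=(h-1)Q/q_t. \tag{12}$$

Distances from grid points to the locations of lines are odd. A request at $v$ must therefore be placed within distance $2k+1$. A shortest path to its location visits at most $k+1=h-1$ locations, so it misses some direction $t$. Coordinate $t$ never changes along that path. Hence
$$\text{every request at }v\text{ is placed in }\bigcup_{t}A(t,v_t). \tag{13}$$

**The requests.** Use one slot for each grid point, in lexicographic order. A *$t$-block* is a maximal run of slots that share their first $t$ coordinates. By (11), it has $Q/(q_1\cdots q_t)=Qq/q_t^2$ slots.

In the slot of $v$, send $q_1+\dots+q_h$ identical requests with endpoint $v$. Give exactly $q_t$ of them the hidden label $t$, uniformly at random and independently across slots. A request with label $t$ departs at the end of its $t$-block. All lifetimes are at most $Q/q\le n$.

The offline scheduler puts the label-$t$ requests of $v$ on the line through $v$ in direction $t$. Different points of this line lie in different $t$-blocks, so their label-$t$ requests are never active together. Every sequence is thus servable, even without splitting or migration.

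**The online load.** No request departs before all requests of its slot have been placed. The placements in a slot are therefore independent of that slot's labels. Let $\alpha_t(v)$ be the expected fraction of the requests at $v$ that are placed in $A(t,v_t)$. By (13), $\sum_t\alpha_t(v)\ge1$.

Some $t$ thus has average $\alpha_t$ at least $1/h$, and so does some $t$-block. Let $y$ be the $t$-th coordinate of this block. Just before the block ends, the expected load of its label-$t$ requests on $A(t,y)$ is at least
$$\frac1h\cdot q_t\cdot\frac{Qq}{q_t^2}=\frac{Qq}{hq_t}.$$
By (12), the expected maximum utilization is at least $q/(h(h-1))$. The same is then true for some fixed choice of labels. Finally $q\ge n^{1/(2^h-2)}/3$, since $h^{1/(2^h-2)}\le\sqrt2$.

*Theorem 6.1:* For $n\ge k+2$ and $s<2k+3$, there is a cloud with $n$ equal locations on which, for $L\ge n$, every randomized $(s,C)$-competitive algorithm has
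$$C\ \ge\ \frac{n^{1/(2^{k+2}-2)}}{3(k+2)^2}.$$

Combining this with Theorem 4.2 for $k=\lfloor2\log_2(1/\varepsilon)\rfloor-1$ gives the trade-off.

*Corollary 6.2:* In the model of Section II, assume equal capacities, $L\ge n$ and $\log L=n^{o(1)}$. For fixed $0<\varepsilon\le1/2$, stretch $4\log_2(1/\varepsilon)-1$ suffices for utilization $O(n^\varepsilon)$ on all networks, and stretch greater than $2\log_2(1/\varepsilon)-3$ is necessary.

### B. Stateless Rules

A rule is *stateless* if it draws the location from a distribution that depends only on the cloud and on the request's endpoint, bound and size.

Let $\Delta=n^{1/(2k+1)}/4$, and assume $\Delta\ge2$. We use the deletion argument of Erdős [12]. A random graph with edge probability $\Delta/n$ has $\Delta(n-1)/2$ edges in expectation. Its expected number of cycles of length at most $2k+2$ is at most $\sum_{j=3}^{2k+2}\Delta^j/(2j)\le\Delta n/12$. Deleting one edge from each such cycle shows that some graph has at least $\Delta n/4$ edges and no such cycle.

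Make the vertices of this graph locations of capacity one. Give each edge length two and put an endpoint at its midpoint. Place different components far apart. Requests have size one and bound one.

Let $x_e(i)$ be the probability that a request on edge $e$ is sent to $i$. Some $i$ has $\sum_ex_e(i)\ge\Delta/4$. Every edge with $x_e(i)>0$ has an end within $k$ hops of $i$. It belongs to a fixed breadth-first tree rooted at $i$, since otherwise it would close a cycle of length at most $2k+2$.

Send one request on each of these edges, all in one slot. The offline scheduler assigns each request to the deeper end of its edge. The rule puts expected load at least $\Delta/4$ on $i$.

*Theorem 6.3:* For $n\ge8^{2k+1}$ and $s<2k+3$, there is a cloud with $n$ equal locations on which every stateless $(s,C)$-competitive rule has $C\ge n^{1/(2k+1)}/16$.

## VII. Related Work

The closest work is on load balancing with restricted assignment. For permanent tasks, Azar, Naor and Rom [7] show that the competitive ratio is $\Theta(\log n)$. For tasks of unknown duration, Azar, Broder and Karlin [5] prove an $\Omega(\sqrt n)$ lower bound, and Azar et al. [6] match it. Ma and Plotkin [15] show that a polynomial lower bound persists with polynomially bounded durations. Armon et al. [1] treat unrelated machines. Better ratios are known for special structures, such as linear server hierarchies [8] and cellular networks [10]. These results keep the eligible sets fixed, which corresponds to $k=0$ here.

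When durations are declared, logarithmic guarantees are available for load [6] and for revenue [11], [14]. Awerbuch and Peleg [4] construct sparse covers, which contain every ball of a given radius in one of a family of clusters with small overlap. Balancing the load within each cluster gives the $n^{O(1/s)}$ bound mentioned in Section I, with no dependence on $L$. Awerbuch, Kutten and Peleg [3] study job scheduling in a network with communication delays. Arndt, Ascher and Pruhs [2] trade capacity for total distance when clients never leave. We are not aware of an earlier bound whose exponent falls faster than $1/s$ on general metrics.

Several of our ingredients have precedents. Treating heavily loaded locations separately goes back to [6], and the tree of batches follows the logarithmic method of Bentley and Saxe [9]. Keeping unused neighbors available for endangered vertices is in the spirit of wide-sense nonblocking networks [13]. Bounding the damage in each round by the size of that round's deletions resembles expander pruning [16]. These last two techniques rely on expansion, whereas the guard works in any metric. Our lower bound uses the idea of [5], [15] of hiding which tasks will survive, and applies it at $k+2$ nested time scales.

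## VIII. Conclusion

We studied how much capacity a distributed cloud needs when departures are unknown and VMs cannot be moved. For servable demand, equal capacities, and a lifetime bound $L\ge n$ with $\log L=n^{o(1)}$, the optimal overprovisioning at fixed stretch $s$ is $n^{2^{-\Theta(s)}}$. Reaching this rate requires using the state of the cloud.

The bounds are asymptotic, and we have not evaluated the algorithm experimentally. Two questions remain open. The upper and lower bounds on the stretch in Corollary 6.2 differ by a factor of about two. We also do not know whether the same rate is achievable with no bound on the lifetimes.
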